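\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On Optimal Scattering and a Devil's Staircase for Queues Fed by Periodic Randomly Scattered Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{example}{\sc Example}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ customers visits a single server once per period, at an epoch drawn afresh from a common distribution $F$. The moment generating function of the service times is finite near zero and unbounded on its domain. We ask which $F$ requires the least service capacity if the workload may exceed $nx$ only with probability $e^{-rn+o(n)}$. First, we give a variational formula for the least capacity and construct an optimal $F$. Second, we show that for non-constant service times the uniform distribution is strictly suboptimal at all but countably many feasible $x$. Third, we show that the derivative of the least capacity with respect to $x$ is a complete devil's staircase: it is continuous, each of its rational values is taken on an interval, and it is irrational only on a set of Hausdorff dimension zero. This last result holds for all sufficiently small feasible buffers, and for all buffers above the feasibility threshold when the service times are exponential or hyperexponential.
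\end{abstract}

\section{Introduction}\label{sec:intro}

A large population can spread its demand on a server without any coordination, by letting each member pick an arrival epoch at random. Glynn and Honnappa \cite{GH} call this \emph{random scattering} (RS), and the resulting queue $RS/G/1$. They single out the uniform distribution as a way of staggering the uploads of remote sensors. They also compute the large deviations of the workload in a single period, and introduce a version of the model with many periods. In such an application the scattering distribution is chosen by the designer. It is therefore natural to ask whether the uniform distribution is the right choice.

We answer this question for the multi-period model, with epochs drawn independently in each period and with light-tailed service times (Assumption \ref{as:tail}). The designer has a buffer of size $nx$ and wants overflow to have probability at most $e^{-rn+o(n)}$. We compute the least capacity per customer, $C(x)$, with which this can be done, along with a distribution that achieves it; see Theorem \ref{thm:capacity}. For non-constant service times, uniform scattering needs strictly more capacity at all but countably many feasible $x$; see Theorem \ref{thm:uniform}. The reason lies in the negative correlation of RS traffic, which is emphasized in \cite{GH}. It acts within a period but not across the boundary between two periods, so the boundary is a vulnerable place.

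The dependence on the buffer size is more surprising. One more unit of buffer saves $N(x)=-C'(x)$ units of capacity. Even with exponential service times, $N$ is a complete devil's staircase. It decreases continuously from $\infty$ to $0$, it pauses on an interval at every positive rational, and it is irrational only on a set of Hausdorff dimension zero; see Theorem \ref{thm:staircase}. For the other service distributions allowed by Assumption \ref{as:tail}, we obtain the same structure for small buffers.

RS traffic goes back to Gaver et al.\ \cite{GLP}, and its fluid and diffusion limits are studied in \cite{HJW}. Large deviations for a given arrival distribution are obtained in \cite{GH,Ho} and, for scheduled customers with random unpunctuality, by Della Corte and Mandjes \cite{DM}. Hajek \cite{Ha94} treats periodic sources that keep their random phases forever. Choosing the arrival distribution has been considered mainly for mean costs. Rolski \cite{Ro} showed that a constant rate is best for Poisson input, and Hassin and Kleiner \cite{HK} computed socially optimal arrival distributions numerically for a single period; see also the survey \cite{HR}. Non-uniform randomization is known to reduce collisions in multiple access protocols \cite{TJB}, and optimal routing sequences can be Sturmian, with numerically observed fractal behavior \cite{Ha85,GHJ}. We know of no earlier solution to the problem considered here.

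Our method combines two bodies of work. Section \ref{sec:overflow} uses the many-sources asymptotics of \cite{BD,CW}, in the form of the effective envelopes of \cite{BBLO}. Once customers are indexed by their quantiles, the design problem becomes a ground state problem of Frenkel--Kontorova type. Section \ref{sec:optimal} solves it with a version of the effective potential of Chou and Griffiths \cite{CG}, and Section \ref{sec:uniform} compares the solution with uniform scattering. Section \ref{sec:staircase} adapts the ordering arguments of Aubry and Mather \cite{AL,Ma82,Ma90}. The idea of deducing completeness of a staircase from exponentially small errors is Aubry's \cite{Au}. Shi and Xue \cite{SX} recently proved completeness, with an exceptional set of dimension zero, for smooth twist maps whose minimizing orbits are assumed to be uniformly hyperbolic. Their theorem does not apply here, because our generating function is not differentiable and need not satisfy the twist condition globally. We derive both the twist and the hyperbolicity from the queueing model, and give all the arguments in full.

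\section{Overflow Exponents for Periodic RS Traffic}\label{sec:overflow}

In period $k\in\mathbb Z$, customer $i\le n$ arrives at time $k+T_{i,k}$ with service requirement $V_{i,k}\ge0$. The $T_{i,k}$ have distribution $F$ on $[0,1]$, the $V_{i,k}$ are copies of a random variable $V$, and all these variables are independent. No regularity is required of $F$. Put $\mu=EV$ and $\varphi(\theta)=Ee^{\theta V}$. The following assumption is in force throughout.

\begin{assumption}\label{as:tail}
We have $\mu>0$ and $\theta_0:=\sup\{\theta:\varphi(\theta)<\infty\}\in(0,\infty]$, and $\varphi(\theta)\to\infty$ as $\theta\uparrow\theta_0$.
\end{assumption}

Deterministic, bounded and gamma service times all qualify. The functions $(\varphi(\theta)-1)/\theta$ and $(\log\varphi(\theta))/\theta$ are non-decreasing and tend to $\mu$ as $\theta\downarrow0$. The first tends to infinity as $\theta\uparrow\theta_0$.

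The server works at rate $nc$, where $c>\mu$. If $\Gamma_n[s,t]$ is the work arriving in $[s,t]$, the steady state workload and its maximum over a period are
\[
W_n(t)=\sup_{s\le t}\big(\Gamma_n[s,t]-nc(t-s)\big),\qquad M_n=\sup_{0\le t\le1}W_n(t).
\]
Fix $r>0$. We say that $(F,c)$ \emph{meets the target} at $x$ if
\begin{equation}\label{eq:target}
\limsup_{n\to\infty}\frac1n\log\mathbb P(M_n>ny)\le-r\qquad\text{for every }y>x.
\end{equation}
Put $x_0=r/\theta_0$, with $x_0=0$ if $\theta_0=\infty$. If $x<x_0$, the tail of a single service time already violates \eqref{eq:target}. We therefore take $x>x_0$ from now on.

By a \emph{quantile function} we mean a non-decreasing $Q:\mathbb R\to\mathbb R$ with $Q(0)=0$ and $Q(u+1)=Q(u)+1$. The distributions $F$ on $[0,1]$ are exactly the laws of $Q(U)$, with $U$ uniform on $(0,1)$. We may thus give job $(i,k)$ a \emph{rank} $k+U_{i,k}$, with the $U_{i,k}$ independent and uniform, and let it arrive at time $Q(k+U_{i,k})$. The ranks do not depend on the design.

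A \emph{window} is a pair $(u,v)$ with $u\le v$. Its \emph{pieces} are the lengths $p_k$ of the intervals $(u,v)\cap(k,k+1)$. The work $A_n(u,v)$ of the jobs with ranks in $(u,v]$ is a sum of $n$ i.i.d.\ variables with logarithmic moment generating function
\[
\Lambda(u,v,\theta)=\sum_k g(p_k,\theta),\qquad g(p,\theta)=\log\big(1+p(\varphi(\theta)-1)\big).
\]
Define
\begin{equation}\label{eq:H}
G(u,v,\theta)=\frac{r+\Lambda(u,v,\theta)}{\theta},\qquad H(u,v)=\inf_{0<\theta<\theta_0}G(u,v,\theta).
\end{equation}
Chernoff's inequality gives $\mathbb P(A_n(u,v)>nH(u,v))\le e^{-rn}$. Note that $H$ is non-decreasing under inclusion of windows, that $H(u,u)=x_0$, and that
\[
H(u+1,v+1)=H(u,v)=H(-v,-u).
\]

\begin{lemma}\label{lem:H}
(i) For $0<\theta<\theta_0$,
\[
\mu(v-u)\le H(u,v)\le\frac r\theta+\frac1\theta\min\big\{(v-u)(\varphi(\theta)-1),\ (v-u+2)\log\varphi(\theta)\big\}.
\]
(ii) $H$ is uniformly continuous.

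\noindent (iii) $\inf_u\,(H(u,u+\epsilon)-x_0)/\epsilon\to\infty$ as $\epsilon\downarrow0$.
\end{lemma}

\begin{proof}
The lower bound in (i) is Jensen's inequality. The upper bound holds because $g\le p(\varphi-1)$ and $g\le\log\varphi$, and at most $v-u+2$ pieces are non-zero.

Fix $\Theta\in(0,\theta_0)$ and put $H_\Theta=\inf_{\theta\le\Theta}G$. Since $\Lambda/\theta$ is non-decreasing in $\theta$,
\begin{equation}\label{eq:trunc}
G(u,v,\theta)\ge x_0+\Lambda(u,v,\Theta)/\Theta\qquad(\theta\ge\Theta).
\end{equation}
Hence $0\le H_\Theta-H\le r/\Theta-x_0$. For $\theta\le\Theta$, the function $G$ is Lipschitz in each endpoint with constant $(\varphi(\Theta)-1)/\Theta$, and so is $H_\Theta$. Letting $\Theta\uparrow\theta_0$ proves (ii).

For $\epsilon\le1$, concavity of $g$ in $p$ gives $\Lambda(u,u+\epsilon,\Theta)\ge g(\epsilon,\Theta)$. By \eqref{eq:trunc},
\[
H(u,u+\epsilon)-x_0\ge\min\{r/\Theta-x_0,\ g(\epsilon,\Theta)/\Theta\}.
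\]
The lower limit in (iii) is therefore at least $(\varphi(\Theta)-1)/\Theta$, for every $\Theta$.
\end{proof}

The target can now be expressed by inequalities that are linear in $Q$.

\begin{proposition}\label{prop:ld}
Let $c>\mu$ and $x>x_0$. The pair $(F,c)$ meets the target at $x$ if and only if
\begin{equation}\label{eq:constraint}
H(u,v)\le x+c\,(Q(v)-Q(u))\qquad\text{for all }u\le v.
\end{equation}
If \eqref{eq:constraint} fails, then $\liminf_n n^{-1}\log\mathbb P(M_n>ny)>-r$ for some $y>x$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:constraint} fails at $(u,v)$. By periodicity we may take $v\in[0,1)$. Choose $y>x$ and $z$ with
\[
w:=y+c(Q(v)-Q(u))<z<H(u,v).
\]
The event $A_n(u,v)>nw$ implies $M_n>ny$. Let $I$ be the Legendre transform of $\Lambda(u,v,\cdot)$. By Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, the lower limit in question is at least $-\inf_{z'>w}I(z')$. The function $I$ is convex and vanishes at $\mu(v-u)$. If $\mu(v-u)>w$, the infimum is zero. Otherwise \eqref{eq:H} gives $I(z)=\sup_{\theta\ge0}(\theta z-\Lambda)\le r$, and convexity gives $I<r$ on $(w,z)$.

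Conversely, suppose that \eqref{eq:constraint} holds, and fix $y>x$. If $M_n>ny$, there are $s\le t$ with $t\in[0,1]$ and $\Gamma_n[s,t]>n(y+c(t-s))$. Let $u\le v$ be the smallest and largest ranks of the jobs arriving in $[s,t]$. Then $v<2$ and $Q(v)-Q(u)\le t-s$.

If $-k-1<u\le-k$ with $k\ge1$, then $t-s\ge k$, and so $A_n(-k-1,2)>nck$. Choose $\theta$ with $\log\varphi(\theta)<\theta c$. The probability that this happens for some $k\ge k_0$ is at most
\[
\sum_{k\ge k_0}\exp\big(n[(k+3)\log\varphi(\theta)-\theta ck]\big),
\]
which is $O(e^{-rn})$ for a large fixed $k_0$.

Otherwise $u$ and $v$ lie in $(-k_0,2)$. Take a finite grid on $[-k_0,2]$, and let $u'<u$ and $v'\ge v$ be the nearest grid points. By Lemma \ref{lem:H}(ii), the grid can be chosen so that $H(u',v')\le H(u,v)+y-x$ in all cases. Then \eqref{eq:constraint} gives
\[
A_n(u',v')\ge\Gamma_n[s,t]>n\big(H(u,v)+y-x\big)\ge nH(u',v').
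\]
For each of the finitely many grid windows, this has probability at most $e^{-rn}$.
\end{proof}

\section{Computing the Optimal Scattering Distribution}\label{sec:optimal}

Let $C(x)$ be the infimum of the $c>\mu$ for which some $(F,c)$ meets the target at $x$. For positive integers $a$ and $b$, put
\[
S(a,b)=\max\Big\{\sum_{j=0}^{a-1}H(u_j,u_{j+1}):\ u_0\le u_1\le\dots\le u_a=u_0+b\Big\}.
\]
The maximum is over all ways of covering $b$ periods by $a$ consecutive windows. It is attained, by continuity and periodicity.

\begin{theorem}\label{thm:capacity}
For $x>x_0$,
\begin{equation}\label{eq:capacity}
C(x)=\sup_{a,b\ge1}\frac{S(a,b)-ax}{b}<\infty.
\end{equation}
Moreover, the function
\begin{equation}\label{eq:Phi}
\Phi_x(v)=\sup\Big\{C(x)u_0+\sum_{j=0}^{a-1}\big(H(u_j,u_{j+1})-x\big):\ a\ge0,\ u_0\le\dots\le u_a\le v\Big\}
\end{equation}
is finite and continuous. The distribution with quantile function $(\Phi_x-\Phi_x(0))/C(x)$ meets the target at $x$ for every $c>\mu$ with $c\ge C(x)$.
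\end{theorem}

\begin{proof}
Let $\hat C$ be the supremum in \eqref{eq:capacity}. Lemma \ref{lem:H}(i) gives $\hat C\ge\mu$, on taking $a=1$ and $b\to\infty$. It also gives
\begin{equation}\label{eq:upper}
\hat C\le(\varphi(\theta)-1)/\theta\qquad\text{whenever }r/x\le\theta<\theta_0.
\end{equation}
If $(F,c)$ meets the target, summing \eqref{eq:constraint} over consecutive windows yields $S(a,b)\le ax+cb$. Hence $C(x)\ge\hat C$.

Define $\Phi$ by \eqref{eq:Phi} with $\hat C$ in place of $C(x)$. If $a\ge1$, moving $u_0$ to $\lfloor u_0\rfloor$ and $u_a$ to $\lfloor v\rfloor+1$ does not decrease the sum in \eqref{eq:Phi}. That sum is therefore at most $\hat C(\lfloor v\rfloor+1-\lfloor u_0\rfloor)$, and
\[
\hat Cv\le\Phi(v)\le\hat C(v+2).
\]
Clearly $\Phi$ is non-decreasing and $\Phi(v+1)=\Phi(v)+\hat C$. If $u\le v$, we can append the point $v$ to any sequence admitted in $\Phi(u)$. Since $H(u_a,v)\ge H(u,v)$, this shows that
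\[
\Phi(v)\ge\Phi(u)+H(u,v)-x.
\]
Thus $Q=(\Phi-\Phi(0))/\hat C$ satisfies \eqref{eq:constraint} for all $c\ge\hat C$, and $C(x)=\hat C$.

To prove continuity, take $\delta$ so small that $H\le x$ on windows of length at most $\delta$. Consider a sequence admitted in $\Phi(v+\delta)$. If $u_0>v$, its value is at most $\hat C(v+\delta)\le\Phi(v)+\hat C\delta$. Otherwise discard the windows that start after $v$, whose contributions are non-positive, and cut the last remaining window at $v$. The loss tends to zero with $\delta$, uniformly, by Lemma \ref{lem:H}(ii).
\end{proof}

Formula \eqref{eq:capacity} shows that $C$ is convex and non-increasing, and hence continuous. In particular, imposing \eqref{eq:target} at $y=x$ as well would not change $C$.

We next identify the constraints that bind. A \emph{potential} at $x$ is a continuous non-decreasing function $\Phi$ with $\Phi(v+1)=\Phi(v)+C(x)$ whose \emph{slack}
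\[
D(u,v)=x+\Phi(v)-\Phi(u)-H(u,v)
\]
is non-negative for all $u\le v$. The function $\Phi_x$ is a potential. An increasing sequence $(u_j)_{j\in\mathbb Z}$ is \emph{critical} if $D(u_j,u_{j+1})=0$ for all $j$. Shifting the index, or adding an integer to every term, preserves criticality.

\begin{lemma}\label{lem:critical}
Let $\Phi$ be a potential at $x$, and suppose that $C(x)>\mu$.

\noindent (i) There are $\epsilon,L,\gamma>0$ such that $D(u,v)\ge\gamma$ if $v-u\le\epsilon$, and $D(u,v)\ge\gamma(v-u)$ if $v-u\ge L$. They can be chosen uniformly for $x$ in a compact interval on which $C>\mu$.

\noindent (ii) Let $u^{(m)}$ be non-decreasing sequences such that $u_0^{(m)}$ is bounded and $D(u_j^{(m)},u_{j+1}^{(m)})\to0$ for each $j$. Then a subsequence converges termwise to a critical sequence.

\noindent (iii) A critical sequence exists.
\end{lemma}

\begin{proof}
For short windows, use $D\ge x-H$ and the continuity of $H$. For long ones, use $\Phi(v)-\Phi(u)\ge C(x)(v-u-1)$ and Lemma \ref{lem:H}(i), with $\theta$ chosen so that $\log\varphi(\theta)<\theta C(x)$. This proves (i). Part (ii) follows from (i), a diagonal argument and the continuity of $D$.

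For (iii), take pairs $(a,b)$ along which $\sigma/b\to0$, where $\sigma=ax+bC(x)-S(a,b)$. Extend a maximizer of $S(a,b)$ by $u_{j+a}=u_j+b$. The total slack of any $a$ consecutive windows is $\sigma$. By (i), $b\le aL+\sigma/\gamma$, so $\sigma/a\to0$. For each $m$, some $2m+1$ consecutive windows have total slack at most $(2m+1)\sigma/a$. Choose $(a,b)$ so that this is below $1/m$, give the middle window the index $0$, translate by an integer, and apply (ii).
\end{proof}

\begin{lemma}\label{lem:short}
(i) For each $\delta>0$ there is $x_\delta>x_0$ with the following property. If $x_0<x<x_\delta$, then $C(x)>\mu$, and for any potential every window of zero slack is shorter than $\delta$.

\noindent (ii) If $V$ is not constant, then $C(x)>\mu$ for all $x>x_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:H}(i) there is $B>\mu$ such that $H(u,v)\le B(v-u)$ whenever $v-u\ge\delta$. By Lemma \ref{lem:H}(iii) there is $\epsilon<\delta$ such that $H(w,w+\epsilon)>x_0+4B\epsilon$ for all $w$. Put $x_\delta=x_0+2B\epsilon$. For $x<x_\delta$, every potential satisfies $\Phi(w+\epsilon)-\Phi(w)>2B\epsilon$. Hence $C(x)\ge2B$. If $v-u\ge\delta$, we also get
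\[
\Phi(v)-\Phi(u)>2B\epsilon\lfloor(v-u)/\epsilon\rfloor\ge B(v-u)\ge H(u,v),
\]
so the slack is positive.

For (ii), separating $\theta\le\Theta$ from $\theta\ge\Theta$ gives
\[
H(0,b)-\mu b\ge\min\big\{r/\Theta,\ b\,(\Theta^{-1}\log\varphi(\Theta)-\mu)\big\}.
\]
This exceeds $x$ if $\Theta$ is small and $b$ is then taken large. Now use $C(x)\ge(H(0,b)-x)/b$.
\end{proof}

\section{The Suboptimality of Uniform Scattering}\label{sec:uniform}

Uniform scattering corresponds to $Q(u)=u$. By Proposition \ref{prop:ld}, the least capacity that it requires is
\[
C_U(x)=\sup_{u<v}\frac{H(u,v)-x}{v-u}.
\]
To compare this with $C(x)$ we need the derivatives of $H$. Call a window \emph{regular} if $u<v$ and the infimum in \eqref{eq:H} is attained. A \emph{cell} is a set
\[
\{(u,v):\ k\le u\le k+1,\ \ l\le v\le l+1,\ \ u<v\}
\]
with integers $k\le l$. It is \emph{straddling} if $k<l$. Put
\[
\psi(p,\theta)=\frac{\partial_pg}{\theta}=\Big(\frac{\theta}{\varphi(\theta)-1}+p\theta\Big)^{-1},\qquad K(p,\theta)=\theta\,\partial_\theta g-g.
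\]
The function $\psi$ is strictly decreasing in $p$. We write $\psi_\theta$ and $\Lambda''$ for derivatives in $\theta$.

\begin{lemma}\label{lem:smooth}
Near a regular window, all windows are regular, the minimizer $\theta=\theta(u,v)$ is unique and continuous, and $H$ is smooth on each cell, up to its boundary. In addition:

\noindent (i) On a straddling cell the Hessian of $H$ is negative definite. With $p=k+1-u$ and $q=v-l$,
\[
\partial_1H=-\psi(p,\theta),\qquad\partial_2H=\psi(q,\theta),\qquad\partial_1\partial_2H=\frac{\theta\,\psi_\theta(p,\theta)\,\psi_\theta(q,\theta)}{\Lambda''}.
\]
(ii) On a non-straddling cell, $H=h(v-u)$ with $h'=\psi(v-u,\theta)$ and $h''<0$.

\noindent (iii) As an endpoint increases through an integer, the derivative of $H$ in that endpoint jumps strictly upward.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:foc}
\theta^2G_\theta=\sum_kK(p_k,\theta)-r,\qquad\partial_\theta\sum_kK(p_k,\theta)=\theta\Lambda''.
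\end{equation}
At a minimizer the sum equals $r>0$. So $\Lambda$ is not linear in $\theta$, and $\Lambda''>0$ everywhere. The minimizer is therefore unique, and $G_{\theta\theta}=\Lambda''/\theta>0$ there. The implicit function theorem gives the regularity assertions, along with
\[
\nabla H=\nabla G,\qquad\nabla^2H=\nabla^2G-\frac{(\nabla G_\theta)(\nabla G_\theta)^{\top}}{G_{\theta\theta}}.
\]
In the variables $(p,q)$, the gradient of $G$ is $(\psi(p,\theta),\psi(q,\theta))$. Its Hessian is diagonal, with entries $-\theta\psi(p,\theta)^2$ and $-\theta\psi(q,\theta)^2$. This proves (i), and the same calculation in one variable proves (ii). When $v$ passes an integer, the last piece changes from a positive length to zero, so $\partial_2H$ jumps up. The claim for $u$ follows from $H(u,v)=H(-v,-u)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
We have $C(x)<C_U(x)$ for all $x>x_0$ sufficiently close to $x_0$. If $V$ is not constant, then $C(x)<C_U(x)$ for all but countably many $x>x_0$.
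\end{theorem}

\begin{proof}
Always $C\le C_U$. In view of Lemma \ref{lem:short}, we need only study those $x$ for which $C(x)=C_U(x)=c>\mu$. For such an $x$, the function $\Phi(u)=cu$ is a potential. Let $(u_j)$ be a critical sequence for it. Each window $(u_j,u_{j+1})$ maximizes $H(u,v)-c(v-u)$ over all windows, and the maximum is $x$.

We first show that every maximizing window $(u,v)$ is regular. It has $u<v$ because $x>x_0$. Now $G\to\infty$ as $\theta\downarrow0$, and also as $\theta\uparrow\theta_0$ if $\theta_0<\infty$. So if the window is not regular, then $\theta_0=\infty$ and $\min_{\theta\le\Theta}G(u,v,\theta)>H(u,v)$ for every $\Theta$. Let $q$ be the last non-zero piece, and take $\Theta=4/(qc)$. Since $\psi(p,\theta)\le1/(p\theta)$,
\[
G(u,v-\epsilon,\theta)\ge H(u,v)-c\epsilon/2\qquad(\theta\ge\Theta,\ \epsilon<q/2).
\]
For small $\epsilon$ the same bound holds for all $\theta\le\Theta$, by the Lipschitz estimate in the proof of Lemma \ref{lem:H}. Hence $H(u,v-\epsilon)\ge H(u,v)-c\epsilon/2$, which contradicts maximality.

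By Lemma \ref{lem:smooth}(iii), a maximizing window cannot have an integer endpoint. Nor can it lie within one period, since we could then slide it, without changing $H$, until an endpoint became an integer. It is therefore interior to a straddling cell. The first order conditions read $\psi(p,\theta)=\psi(q,\theta)=c$, so $p=q$. We conclude that every interval $(u_j,u_{j+1})$ contains an integer and that
\begin{equation}\label{eq:sym}
u_j+u_{j+1}\in\mathbb Z.
\end{equation}
In particular $u_2-u_0>1$. By Lemma \ref{lem:short}(i) this is impossible when $x<x_{1/2}$, which proves the first assertion.

The convex function $C_U$ is differentiable outside a countable set, so we may suppose that it is differentiable at $x$. Each of the lines
\[
y\mapsto\frac{H(u_j,u_{j+1})-y}{u_{j+1}-u_j}
\]
supports $C_U$ at $x$. All the windows therefore have the same length $\tau$. By \eqref{eq:sym}, both $2u_0+\tau$ and $2u_0+3\tau$ are integers, so $u_0,u_1\in\frac14\mathbb Z$. Finally, $x=H(u_0,u_1)-\tau\,\partial_2H(u_0,u_1)$, which leaves only countably many possibilities for $x$.
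\end{proof}

Suppose that $\mu<C(x)<C_U(x)$ and that the capacity is $c=C(x)$. By Proposition \ref{prop:ld}, there is a level $y>x$ that the workload exceeds exponentially more often under uniform scattering than under optimal scattering. The loss in capacity can also be large.

\begin{example}\label{ex:det}
Let $V\equiv1$ and $x=1$. If everyone arrives at the same epoch, then $M_n=n$ for every $c>1$, so $C(1)=1$. For $p=e^{-r/2}$, the bound $g(p,\theta)\ge\theta+\log p$ gives $H(-p,p)\ge2$. Hence $C_U(1)/C(1)\ge e^{r/2}/2$, which is unbounded in $r$.
\end{example}

These effects come from redrawing the epochs of a fixed population. Suppose instead that each customer keeps one epoch forever, as in \cite{Ha94}, or that the arrivals are Poisson with a periodic intensity. Proposition \ref{prop:ld} then holds with the same proof, but with a function $H$ that depends only on $v-u$. Since $\int_0^1(Q(u+\tau)-Q(u))\,du=\tau$, averaging \eqref{eq:constraint} shows that uniform scattering is optimal in both of these models.

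\section{The Marginal Value of Buffer Space}\label{sec:staircase}

We now study the derivative of $C$. The result covers all $x>x_0$ when the service times satisfy the following condition.

\begin{assumption}\label{as:twist}
$\theta\varphi'(\theta)\ge\varphi(\theta)(\varphi(\theta)-1)$ for $0<\theta<\theta_0$.
\end{assumption}

For exponential service times, equality holds. For a mixture of exponentials with random mean $Z$, put $X=1/(1-\theta Z)$. Then $\varphi=EX$ and $\theta\varphi'=E[X(X-1)]$, so the condition follows from Jensen's inequality. This covers hyperexponential distributions and gamma distributions with shape parameter at most one.

We treat the two cases together. If Assumption \ref{as:twist} holds, put $\ell=\infty$ and $J=(x_0,\infty)$. Otherwise put
\[
\ell=e^{-3r}/7,\qquad J=(x_0,x_{\ell/2}),
\]
with $x_{\ell/2}$ as in Lemma \ref{lem:short}(i).

\begin{lemma}\label{lem:twist}
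Every window with $0<v-u\le\ell$ is regular. For $v\notin\mathbb Z$, the function $u\mapsto\partial_2H(u,v)$ is strictly increasing on $(v-\ell,v)$. Furthermore, $C>\mu$ on $J$.
\end{lemma}

\begin{proof}
Put $w=\varphi(\theta)-1$. Differentiating $1/\psi$ gives
\[
\psi_\theta(p,\theta)=\psi(p,\theta)^2\,(\kappa(\theta)-p),\qquad\kappa(\theta)=-\frac{d}{d\theta}\frac\theta w=\frac{\theta\varphi'-w}{w^2}.
\]
We show that the window is regular and that $p<\kappa(\theta(u,v))$ for each of its pieces $p\in(0,1)$.

Assumption \ref{as:twist} says exactly that $\kappa\ge1$. Under it, $\theta/w+\theta$ is non-increasing and tends to $1/\mu$ at zero, so $\theta_0\le1/\mu$. Then $G\to\infty$ at both ends of $(0,\theta_0)$, and every window with $u<v$ is regular. Also $V$ is unbounded, so $C>\mu$ by Lemma \ref{lem:short}(ii).

In the other case, $C>\mu$ on $J$ by Lemma \ref{lem:short}(i). Jensen's inequality for $t\log t$ gives $\theta\varphi'\ge\varphi\log\varphi$. With $z=pw$, it follows that
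\[
K(p,\theta)=\frac{p\,\theta\varphi'}{1+z}-\log(1+z)\ge\frac z{1+z}\log\frac zp-\log(1+z).
\]
Let $0<p\le\ell$. At the value of $\theta$ for which $z=1/2$, the right side equals $\frac13\log\frac4{27p}>r$. Each $K(p,\cdot)$ is non-decreasing and vanishes at zero. By \eqref{eq:foc}, the window is regular, and at its minimizer every piece satisfies $pw<1/2$. Next, the inequality $\log(1+w)\ge2w/(2+w)$ gives
\[
\kappa\ge\frac{(1+w)\log(1+w)-w}{w^2}\ge\frac1{2+w}.
\]
Since $p(2+w)<2/7+1/2<1$, we obtain $p<\kappa$.

In both cases Lemma \ref{lem:smooth} now gives $\partial_1\partial_2H>0$ in the interior of each cell, for windows shorter than $\ell$. Finally,
\[
\partial_2H(u,v)=\psi\big(v-\max(u,\lfloor v\rfloor),\,\theta(u,v)\big)
\]
is continuous in $u$ across the integers.
\end{proof}

For the rest of the paper we use the potential $\Phi_x$ of \eqref{eq:Phi}, and write $D_x$ for its slack. For $x\in J$, the windows of a critical sequence are shorter than $\ell/2$.

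\begin{lemma}\label{lem:order}
Let $u$ and $u'$ be critical sequences at $x\in J$. Then no $u_j$ is an integer, and
\begin{equation}\label{eq:EL}
\pi_j:=\partial_2H(u_{j-1},u_j)=-\partial_1H(u_j,u_{j+1}).
\end{equation}
Moreover, the differences $u_j'-u_j$ are all positive, all negative or all zero.
\end{lemma}

\begin{proof}
The function $D_x(u_{j-1},w)+D_x(w,u_{j+1})$ is non-negative and vanishes at $w=u_j$. The term $\Phi_x(w)$ cancels in it, so $u_j$ maximizes $H(u_{j-1},w)+H(w,u_{j+1})$. Lemma \ref{lem:smooth}(iii) rules out an integer, and \eqref{eq:EL} is the first order condition.

It remains to compare two consecutive differences, say those with indices $0$ and $1$. If $u_0<u_0'$ and $u_1'<u_1$, Lemma \ref{lem:twist} gives the contradiction
\[
D_x(u_0,u_1')+D_x(u_0',u_1)=-\int_{u_1'}^{u_1}\big(\partial_2H(u_0',w)-\partial_2H(u_0,w)\big)\,dw<0.
\]
The same argument applies with $u$ and $u'$ interchanged. If $u_1=u_1'$, the sequence that follows $u$ up to index $1$ and $u'$ afterwards is critical. Applying \eqref{eq:EL} to it and to $u'$ gives $\partial_2H(u_0,u_1)=\partial_2H(u_0',u_1)$, and so $u_0=u_0'$. By the symmetry $H(u,v)=H(-v,-u)$, the equality $u_0=u_0'$ likewise implies $u_1=u_1'$.
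\end{proof}

Apply the lemma to $u_j'=u_{j+a}-b$, for integers $a\ge1$ and $b$. It shows that $\lfloor u_{j+a}-u_j\rfloor$ does not depend on $j$. Hence the mean window length $\tau=\lim_{j\to\infty}u_j/j$ exists, and
\begin{equation}\label{eq:rotation}
|u_{j+a}-u_j-a\tau|\le1\qquad\text{for all }j\text{ and all }a\ge1.
\end{equation}
Any two critical sequences at $x$ have the same $\tau$, since each lies between two integer translates of the other. We denote this number by $\tau(x)$. It is positive by Lemma \ref{lem:critical}(i).

We will also use the integers
\[
e_j=\lfloor u_{j+a}\rfloor-\lfloor u_j\rfloor-b,
\]
whose Ces\`aro mean is $a\tau-b$. Suppose that $0<|a\tau-b|\le1$. By Lemma \ref{lem:order} the non-zero $e_j$ all have the sign of $a\tau-b$, and by \eqref{eq:rotation} we have $|e_j|\le2$. The set $\mathcal E=\{j\ge0:e_j\ne0\}$ therefore satisfies
\begin{equation}\label{eq:density}
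\tfrac12|a\tau-b|\le\text{lower density of }\mathcal E\le\text{upper density of }\mathcal E\le|a\tau-b|.
\end{equation}

The next lemma says that a good rational approximation to $\tau(x)$ makes the corresponding term of \eqref{eq:capacity} exponentially close to optimal. It rests on the strict concavity of $H$ on straddling cells. This plays the role of the phonon gap, whose equivalence with hyperbolicity is due to Aubry, MacKay and Baesens \cite{AMB}.

\begin{lemma}\label{lem:closing}
Let $J'\subset J$ be a compact interval. There are $B,k_0<\infty$ and $\lambda\in(0,1)$ such that, for $x\in J'$ and integers $a,b\ge1$ and $k\ge k_0$,
\[
0<|a\tau(x)-b|<1/k\quad\Longrightarrow\quad0\le ax+bC(x)-S(a,b)\le B\lambda^k.
\]
\end{lemma}

\begin{proof}
All constants below depend only on $J'$ and the model. For $x\in J'$, the windows of critical sequences have lengths in a fixed interval $[\epsilon,L]$, with $L\le\ell/2$. Up to translation, the windows with lengths in $[\epsilon/2,2L]$ meet finitely many cells, each in a compact convex set of regular windows. On these sets the Hessian of $H$ is bounded, and the concavity in Lemma \ref{lem:smooth} is uniform.

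Let $u$ be critical at $x$, let $u_j'=u_{j+a}-b$, and let $m=\lfloor(k-1)/2\rfloor$. By \eqref{eq:density}, some $2m+1$ consecutive $e_j$ vanish. After a shift of the index,
\[
\lfloor u_j\rfloor=\lfloor u_j'\rfloor\qquad(|j|\le m).
\]
Put $d_j=u_j'-u_j$ and $Y_j=-(\pi_j'-\pi_j)d_j$, where $\pi_j$ and $\pi_j'$ are defined by \eqref{eq:EL}. For $-m\le j<m$, the windows $z_j=(u_j,u_{j+1})$ and $z_j'=(u_j',u_{j+1}')$ lie in the same cell. Since $\nabla H(z_j)=(-\pi_j,\pi_{j+1})$,
\[
Y_{j+1}-Y_j=-\big\langle\nabla H(z_j')-\nabla H(z_j),\,z_j'-z_j\big\rangle.
\]
For some $\gamma>0$, the right side is at least $\gamma(d_{j+1}-d_j)^2$ in every cell, and at least $\gamma(d_j^2+d_{j+1}^2)$ in a straddling cell. The bound on the Hessian gives
\[
|Y_j|+|Y_{j+1}|\le B_1(d_j^2+d_{j+1}^2)\le2B_1.
\]

Fix an integer $R>1/\epsilon$. Among any $R$ consecutive windows, at least one lies in a straddling cell. Summing the preceding bounds, we find $\gamma_1,\gamma_2>0$ such that
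\begin{equation}\label{eq:cone}
Y_{j+R}-Y_j\ge\gamma_1\sum_{i=j}^{j+R}d_i^2\ge\gamma_2\big(|Y_j|+|Y_{j+R}|\big)\qquad(-m\le j\le m-R).
\end{equation}
Within this range of indices, $Y_j>0$ implies $Y_{j+R}\ge(1+\gamma_2)Y_j$, and $Y_j<0$ implies $Y_{j-R}\le(1+\gamma_2)Y_j$. As the $Y_j$ are bounded, both $|Y_0|$ and $|Y_R|$ are at most $2B_1(1+\gamma_2)^{2-m/R}$. By \eqref{eq:cone}, $d_0^2+d_1^2\le B_2\lambda^k$ for suitable $B_2$ and $\lambda<1$.

For large $k$, the rectangle spanned by $z_0$ and $z_0'$ lies in one cell and consists of windows with lengths in $[\epsilon/2,2L]$. In particular $u_0'<u_1$, so the points $u_1,\dots,u_a,u_1+b$ are admitted in $S(a,b)$. Only the last of their windows can have positive slack. Therefore
\begin{align*}
ax+bC(x)-S(a,b)&\le D_x(u_0',u_1)\le D_x(u_0',u_1)+D_x(u_0,u_1')\\
&=H(u_0,u_1)+H(u_0',u_1')-H(u_0',u_1)-H(u_0,u_1').
\end{align*}
The last expression is at most a constant times $|d_0d_1|$, which gives the upper bound. The lower bound is \eqref{eq:capacity}.
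\end{proof}

\begin{theorem}\label{thm:staircase}
Under Assumption \ref{as:tail} there is $x_1>x_0$ such that the following statements hold on $J=(x_0,x_1)$. If Assumption \ref{as:twist} also holds, we may take $x_1=\infty$.

\noindent (i) $C$ is continuously differentiable, and $N:=-C'$ equals $1/\tau$. The function $N$ is positive and non-increasing, and $N(x)\to\infty$ as $x\downarrow x_0$. Under Assumption \ref{as:twist}, $N(x)\to0$ as $x\to\infty$.

\noindent (ii) For every rational $a/b$ in the range of $N$, the set $\{x\in J:N(x)=a/b\}$ is an interval of positive length. On it, $C(x)=(S(a,b)-ax)/b$.

\noindent (iii) The set $\{x\in J:N(x)\notin\mathbb Q\}$ has Hausdorff dimension zero.
\end{theorem}

\begin{proof}
(i) Let $x,y\in J$, and let $u$ be critical at $y$. Then $H(u_j,u_{j+1})$ has Ces\`aro mean $y+C(y)\tau(y)$. So $D_x(u_j,u_{j+1})$ has Ces\`aro mean
\[
\bar D(x,y)=x-y+\big(C(x)-C(y)\big)\tau(y).
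\]
Since $\bar D\ge0$, the number $-1/\tau(y)$ is a subgradient of $C$ at $y$. In particular $\tau$ is non-decreasing. The subgradient inequality at $x$ reads $C(x)-C(y)\le(y-x)/\tau(x)$, and it gives
\begin{equation}\label{eq:meanslack}
0\le\bar D(x,y)\le\frac{(y-x)(\tau(y)-\tau(x))}{\tau(x)}.
\end{equation}

Let $y\to x$ from one side, and let $\tau^*$ be the limit of $\tau(y)$. By \eqref{eq:meanslack}, $\bar D(x,y)\to0$. The critical sequences at $y$ thus contain longer and longer stretches whose total slack at $x$ tends to zero. Center these stretches at the index $0$ and translate by integers. Lemma \ref{lem:critical}(ii) then yields a critical sequence at $x$ that satisfies \eqref{eq:rotation} with $\tau^*$ in place of $\tau$. Hence $\tau^*=\tau(x)$, and $\tau$ is continuous. A convex function with a continuous choice of subgradient is continuously differentiable.

Lemma \ref{lem:short}(i) shows that $\tau(x)\to0$ as $x\downarrow x_0$. If $J$ is unbounded, then $N\to0$ at infinity because $C$ is convex, non-increasing and bounded below.

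(ii) Suppose that $a\tau(x)=b$, and let $u$ be critical at $x$. The critical sequences $(u_{j+ka}-kb)_{j\in\mathbb Z}$ are monotone in $k$ by Lemma \ref{lem:order}, and termwise bounded by \eqref{eq:rotation}. Their limit is critical and satisfies $u_{j+a}=u_j+b$. Summing its slacks gives $S(a,b)\ge ax+bC(x)$. By \eqref{eq:capacity}, equality holds.

Now suppose that $\tau(y)\ne\tau(x)$ for all $y\ne x$. For large $m$, take $y=x+m^{-2}$ and a critical sequence $u$ at $y$. By continuity, $0<a\tau(y)-b\le1$. By \eqref{eq:meanslack}, the sums
\[
\Sigma_j=\sum_{|i-j|\le m}D_x(u_i,u_{i+1})
\]
have Ces\`aro mean at most $(2m+1)m^{-2}(a\tau(y)-b)/b$. Comparing this with the lower bound in \eqref{eq:density}, we find an index $j$ with
\[
e_j\ge1\qquad\text{and}\qquad\Sigma_j\le3(2m+1)m^{-2}/b.
\]
Shift this index to $0$, and translate so that $\lfloor u_0\rfloor=-1$. Then $u_a\ge b$. Let $m\to\infty$ and apply Lemma \ref{lem:critical}(ii). We obtain a critical sequence at $x$, again denoted $u$, with $u_0\le0$ and $u_a\ge b$. Since its terms are not integers,
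\[
u_0<0,\qquad u_a>b.
\]
Repeat the argument with $y=x-m^{-2}$. This time $e_j\le-1$, and we translate so that $\lfloor u_0\rfloor=0$. The result is a critical sequence $u'$ at $x$ with
\[
u_0'>0,\qquad u_a'<b.
\]
The two sequences contradict Lemma \ref{lem:order}. So $\tau(y)=\tau(x)$ for some $y\ne x$, and by monotonicity $\tau$ is constant between $x$ and $y$.

(iii) It is enough to consider a compact interval $J'\subset J$. Let $x\in J'$ have irrational $\tau(x)$. Let $b/a$ and $b'/k$ be consecutive continued fraction convergents of $\tau(x)$, with $a<k$ and $k$ large. Then $|ab'-kb|=1$, and both $|a\tau(x)-b|$ and $|k\tau(x)-b'|$ lie in $(0,1/k)$. By Lemma \ref{lem:closing},
\[
ax+bC(x)=S(a,b)+O(\lambda^k),\qquad kx+b'C(x)=S(k,b')+O(\lambda^k).
\]
Since $b$ and $b'$ are $O(k)$, eliminating $C(x)$ gives
\[
x=\frac{b'S(a,b)-b\,S(k,b')}{ab'-kb}+O(k\lambda^k),
\]
with constants that depend only on $J'$. For a given $k$, the fraction on the right takes $O(k^3)$ values. Thus, for infinitely many $k$, the point $x$ belongs to a fixed union of $O(k^3)$ intervals of length $O(k\lambda^k)$. The series $\sum_kk^3(k\lambda^k)^s$ converges for every $s>0$. The set of such $x$ therefore has zero $s$-dimensional Hausdorff measure for every $s>0$.
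\end{proof}

We illustrate the theorem with two service distributions.

\begin{example}
Let $V$ be exponential with mean $1$, so that $x_0=r$ and $J=(r,\infty)$. Every positive rational is the value of $N$ on an interval. For an integer $b\ge1$, the function $u\mapsto H(u,u+b)$ is concave on $[0,1]$ and symmetric about $1/2$. Hence $S(1,b)=H(\frac12,b+\frac12)$. On the interval where $N=1/b$, we obtain
\[
C(x)=\frac1b\left(\min_{0<\theta<1}\frac{r+2\log(1-\theta/2)-(b+1)\log(1-\theta)}{\theta}-x\right).
\]
\end{example}

\begin{example}
The conclusion with $x_1=\infty$ needs some hypothesis beyond Assumption \ref{as:tail}. Let $V\equiv1$. By Lemma \ref{lem:short}(i) and Example \ref{ex:det}, there is $x^*\in(0,1]$ such that $C>1$ on $(0,x^*)$ and $C=1$ on $[x^*,\infty)$.

Let $x<x^*$. If $v-u\ge2$, then $H(u,v)=H(u,v-1)+1$, and so $D_x(u,v)=D_x(u,v-1)+C(x)-1>0$. All windows of a critical sequence at $x$ are therefore shorter than $2$. Summing $D_y\ge0$ along such a sequence gives $C(y)-C(x)\ge(x-y)/2$ for $0<y<x$. Thus $C$ has a corner at $x^*$.
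\end{example}

The identity $N=1/\tau$ explains why rational numbers appear. Under an optimal design, the ranks are covered by consecutive windows, each of which uses up the whole buffer at exponent $r$. There are $N(x)$ such windows per period, and enlarging the buffer relieves each of them once. Their endpoints must avoid the period boundaries, and this locks the pattern to the period. A pattern of $a$ windows in $b$ periods then remains the binding one over a whole interval of buffer sizes.

One consequence is that, on $J$, the least capacity is continuously differentiable and not affine, although its second derivative vanishes almost everywhere. Moreover, $N$ is not H\"older continuous, of any order, on any subinterval of $J$ where it is non-constant. Indeed, it maps a set of dimension zero onto all the irrational numbers of an interval. When Assumption \ref{as:twist} fails, Theorems \ref{thm:capacity} and \ref{thm:uniform} still apply beyond $x_1$, but we have not determined the shape of $C$ there.

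\end{document}
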